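# THE RANGE OF VALIDITY OF THE MOMENT FORMULA FOR RANDOM MATRICES WITH A RANK-ONE PATTERN OF VARIANCES

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf A_n=(\mathbf a_{ij}/\sqrt n)$ be a real symmetric matrix with independent, centered, uniformly sub-Gaussian entries of variance $\sigma_i\sigma_j$, where the average of the weights $\sigma_i>0$ is bounded below. For bounded entries, Preciado and Rahimian expressed the limit of each spectral moment of fixed order as a polynomial in the power means of the weights. We determine how fast the order may grow with $n$. The weights define an explicit critical order $s_*$, which lies between a constant multiple of $n^{1/2}$ and $n^{2/3}$. For $s\le s_*$, the polynomial evaluated at the power means of $\sigma_1,\dots,\sigma_n$ gives the expected moment of order $2s$ with relative error $O(\min\{s^2/n,(s/s_*)^{3/2}\})$. For $s=o(s_*)$, it is also asymptotic in probability to the empirical moment. For Gaussian entries and every admissible choice of weights, the relative error in the expected moment tends to zero only if $s=o(s_*)$. We deduce that the spectral radius lies within $O(1/s_*)$, in probability, of an explicit value.

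## 1. Introduction

We write $[n]=\{1,\dots,n\}$ and print random variables in boldface. The coefficient of $y^r$ in a power series $F$ is $[y^r]F$ or $F_r$, and $F\preceq H$ means that $H-F$ has nonnegative coefficients. Let $\mathbf A_n=(\mathbf a_{ij}/\sqrt n)_{i,j=1}^n$ be a real symmetric matrix whose entries on and above the diagonal are independent. Let $\sigma_1,\dots,\sigma_n$ be positive weights with maximum $\hat\sigma$ and power means

$$\Lambda_j=\frac1n\sum_{i=1}^n\sigma_i^j. \tag{1}$$

The weights and the laws of the entries may depend on $n$, and no limit is taken in (1). We fix $K,\alpha>0$ and assume the following.

> **Assumption 1 (Centering).** $\mathbb E\,\mathbf a_{ij}=0$ for all $i,j$.
>
> **Assumption 2 (Sub-Gaussian tails).** $\mathbb E\exp(\mathbf a_{ij}^2/K^2)\le e$ for all $i,j$. This holds if $|\mathbf a_{ij}|\le K$.
>
> **Assumption 3 (Rank-one variances).** $\mathbb E\,\mathbf a_{ij}^2=\sigma_i\sigma_j$ for all $i,j$.
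>
> **Assumption 4 (Nondegeneracy).** $\Lambda_1\ge\alpha$.

The letters $c,C$ denote positive constants that depend only on $K$ and $\alpha$ and may change from line to line. We write $a\asymp b$ if $ca\le b\le Ca$.

### 1.1. Background and related work

Preciado and Rahimian [14] consider bounded entries and a fixed sequence of weights whose power means converge and which satisfies $\max_{i\le n}\sigma_i/\min_{i\le n}\sigma_i=O(\log n)$. They prove that the empirical spectral distribution converges almost surely, and they give the limiting moments in closed form. Moments of fixed order are also known for more general variance profiles [3, 19]. To see the edge of the spectrum, however, one needs orders that grow with $n$.

For equal variances and symmetrically distributed sub-Gaussian entries, Sinai and Soshnikov [15] showed that the moment of order $2s$ is asymptotic to the semicircle moment for $s=o(n^{2/3})$. The behavior changes at $s\asymp n^{2/3}$ [16]. For bounded entries without symmetry, Péché and Soshnikov [13] used high moments to bound the norm to within $n^{-6/11+\epsilon}$.

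Two lines of work treat unequal variances. Local laws [1, 2] locate the extreme eigenvalues to within $n^{-2/3+\epsilon}$. They require a lower bound or a primitivity condition on the variances, together with a bound on the solution of the quadratic vector equation. A single large weight can violate the latter. Local laws that need no analysis of the shape of the density were recently obtained for additive deformations of Wigner matrices [9]. The second line consists of the comparison inequalities [4, Theorem 2.7] and [5, Theorem 2.8], which need no regularity. For our model with bounded entries, these inequalities give the moment asymptotics for $s=o(n^{1/7})$. Convergence of the norm for general profiles is studied in [8]. Tail bounds on the Tracy–Widom scale, centered at a bound given by the largest row sum of the variances, are proved in [6]. Example 1.11 there shows that this scale cannot hold around the true edge for all profiles.

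We find the admissible range of $s$ for each choice of weights satisfying Assumptions 1–4, without loss of a logarithm or a factor $n^\epsilon$. The weights need not be regular, and the entries need not be symmetrically distributed.

Several of our tools are borrowed. The passage from weighted trees to a critical branching process is classical [12]. Pruning trees and contracting paths goes back to Wright [18]. It is used for maps in [7], and a closely related reduction is used for random matrices in [10]. Counting closed walks through their transitions at each vertex comes from [17]; see [11] for a use of it for inhomogeneous non-Hermitian matrices. Our contribution is to make such an expansion uniform in the weights, the entry laws and the order.

### 1.2. Main result

The $k$-th empirical spectral moment is $\mathbf m_k=\frac1n\operatorname{trace}\mathbf A_n^k$, and $\bar m_k=\mathbb E\,\mathbf m_k$. The formula of [14], evaluated at the power means (1), is

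$$m_{2s}=\frac{2}{s+1}\sum_{\substack{r_1+\dots+r_s=s+1\\ r_1+2r_2+\dots+sr_s=2s}}\binom{s+1}{r_1,\dots,r_s}\Lambda_1^{r_1}\cdots\Lambda_s^{r_s},\qquad m_{2s-1}=0\qquad(s\ge1). \tag{2}$$

To define the critical order, put

$$\varphi(x)=\frac1n\sum_{i=1}^n\frac{\sigma_i}{1-\sigma_ix}=\sum_{j\ge0}\Lambda_{j+1}x^j .$$

The function $\varphi(x)/x$ is strictly convex on $(0,1/\hat\sigma)$ and tends to infinity at both ends. Let $\tau$ be its minimizer, and set

$$\rho^2=\frac{\varphi(\tau)}{\tau},\qquad \nu=\frac{\tau^2\varphi''(\tau)}{\varphi(\tau)},\qquad s_*=\Big(\frac{n^2}{\nu}\Big)^{1/3},\qquad \varepsilon_s=\min\Big\{\frac{s^2}{n},\Big(\frac s{s_*}\Big)^{3/2}\Big\}. \tag{3}$$

**Theorem 1.** (Main result.) *Under Assumptions 1–4, we have $c\sqrt n\le s_*\le n^{2/3}$, and the following statements hold.*

*(a) For all integers $1\le s\le s_*$ and $k\in\{2s,2s+1\}$,*

$$|\bar m_{2s}-m_{2s}|\le C\varepsilon_s\,m_{2s},\qquad \mathbb E(\mathbf m_k-m_k)^2\le C\varepsilon_s\,m_{2s}^2. \tag{4}$$

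*(b) If the entries are Gaussian, then for every $s\ge12$,*

$$\bar m_{2s}\ge\Big(1+c\min\Big\{\Big(\frac s{s_*}\Big)^{3},\Big(\frac s{s_*}\Big)^{15}\Big\}\Big)m_{2s}. \tag{5}$$

*There is also a fixed law of bounded support such that (5) holds for $12\le s\le cs_*$ whenever all the variables $\mathbf a_{ij}/\sqrt{\sigma_i\sigma_j}$ have this law.*

Thus, for given weights and given orders $s=s(n)$, the ratio $\bar m_{2s}/m_{2s}$ tends to one for all uniformly sub-Gaussian entry laws if and only if $s/s_*\to0$. In that case $\mathbf m_{2s}/m_{2s}\to1$ in probability as well. The case of fixed $s$ gives the main theorem of [14], without its condition on the ratio of the weights (Appendix A).

**Remark 1.** Every exponent between $1/2$ and $2/3$ occurs. With $x_i=\sigma_i\tau/(1-\sigma_i\tau)$, the equation for $\tau$ reads $\sum x_i^2=\sum x_i$, and $\nu=2\sum x_i^3/\sum x_i$. Suppose that $\ell\ge1$ weights equal $9$ and the others equal $1$. Then $1/18\le\tau<1/9$, and the large weights have $x_i\asymp\sqrt{n/\ell}$. Hence $\nu\asymp\sqrt{n/\ell}$ and $s_*\asymp n^{1/2}\ell^{1/6}$.

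**Remark 2.** The power means in (2) cannot be replaced by their limits. In the preceding example take $\ell=1$ and $\mathbf a_{ij}=\pm\sqrt{\sigma_i\sigma_j}$. The limiting formula gives a Catalan number, which is at most $4^s$. But the first row of $\mathbf A_n$ has norm at least $3$, so $\mathbf m_{2s}\ge9^s/n$.

## 2. Proof of the main result

We expand the trace as a sum over gluings of a polygon, arranged so that the trees contribute exactly (2). Every other gluing reduces to a cycle or to a smaller object called a scheme. We count the schemes and bound the contribution of each by means of generating functions.

### 2.1. Moments and generating functions

Jensen's inequality gives $\sigma_i\le K$. Hence

$$\alpha^2\le\Lambda_2\le\varphi'(\tau)=\rho^2\le2K\varphi\big(1/(2K)\big)\le4K^2,\qquad \alpha/(4K^2)\le\varphi(\tau)/\rho^2=\tau\le1/\alpha .$$

Multiplying the entries by $\tau$ multiplies the weights and $\rho$ by $\tau$, preserves $\nu$, and changes $K$ and $\alpha$ by bounded factors. **From now on we therefore assume $\tau=1$.** Then $\hat\sigma<1$ and $\rho\asymp1$.

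The function $f=\varphi/\rho^2$ is a probability generating function, with $f(1)=f'(1)=1$ and $f''(1)=\nu$. We shall use

$$f^{(d)}(x)=\frac{d!}{n\rho^2}\sum_i\Big(\frac{\sigma_i}{1-\sigma_ix}\Big)^{d+1},\qquad \Lambda_j\le\frac{\Lambda_{j+1}}{\Lambda_1}\le C\Lambda_{j+1}\quad(j\ge0). \tag{6}$$

The inequality is Chebyshev's sum inequality. The numbers $x_i$ of Remark 1 satisfy $\sum x_i=\sum x_i^2=n\rho^2$. By Cauchy–Schwarz, $2\le\nu\le2\max_i x_i\le2\rho\sqrt n$. This proves the bounds on $s_*$ in Theorem 1.

A *labeled tree* is a rooted ordered tree with an arbitrary map from its vertices to $[n]$. Its weight is the product over its edges of $\sigma_i\sigma_j/n$, where $i,j$ are the labels of the ends. Let $G_i(y)$ be the sum of the weights of the labeled trees with root label $i$, with an extra factor $y/\rho^2$ for each edge. Decomposition at the root gives

$$G_i=\frac1{1-\sigma_iX},\qquad X:=\frac{y}{n\rho^2}\sum_j\sigma_jG_j=yf(X). \tag{7}$$

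So $X(y)=\sum_{r\ge1}\pi_ry^r$ is the generating function of the total size of a critical Galton–Watson tree with offspring variance $\nu$. Such a tree is almost surely finite, so $X(1)=1$.

**Lemma 1.** (Tree moments.) *The coefficients of each $G_i$ are nonincreasing, and so is the sequence $(\pi_r)_{r\ge1}$. The labeled trees with $s$ edges have total weight $nm_{2s}$. Moreover,*

$$m_{2s}\asymp\rho^{2s}\pi_s,\qquad [y^r]X^3\le C\pi_{r+1}. \tag{8}$$

*Proof.* Consider the infinite tree of finite words over $[n]$ that begin with $i$. Give the edge that appends the letter $l$ to a word ending in $j$ the weight $\sqrt{\sigma_j\sigma_l/n}$. Closed walks from the root correspond to labeled trees. Hence $\rho^{2r}[y^r]G_i$ is the $2r$-th moment of the spectral measure, at the root, of the weighted adjacency operator. Since $G_i(1)<\infty$, this measure is supported in $[-\rho,\rho]$. This proves the monotonicity for $G_i$, and (7) gives it for $\pi_r$.

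By (7), $\frac1n\sum_iG_i=1+\rho^2X^2/y$. Lagrange inversion gives

$$\rho^{2s+2}[y^{s+1}]X^2=\frac2{s+1}[x^{s-1}]\varphi(x)^{s+1}=m_{2s}.$$

Finally, $[y^{s+1}]X^2\ge\pi_1\pi_s\ge c\pi_s$, while $X=yf(X)\succeq cy(X^2+X^3)$. These two facts imply (8). □

**Lemma 2.** (Values near the singularity.) *Let $1/2\le y<1$, and put $\eta=1-y$, $\delta=1-X(y)$ and $\kappa=1-yf'(X(y))$. Then*

$$\kappa\delta/2\le\eta\le\kappa\delta,\qquad \kappa\le\min\{1,2\sqrt{\nu\eta}\},\qquad X'(y)\asymp1/\kappa, \tag{9}$$

$$\frac1n\sum_iG_i(y)^2\le C,\qquad \frac1n\sum_iG_i(y)^d\le C\kappa\delta^{2-d}\quad(d\ge3). \tag{10}$$

*Proof.* On $[X(y),1]$ the function $1-yf'$ is concave, decreases from $\kappa$ to $\eta$, and has integral $\eta$. This gives the first claim. Next,

$$\kappa=\eta+y\int_{X(y)}^1f''(x)\,dx, \tag{11}$$

so $\kappa\le\eta+\nu\delta$ and $\kappa^2\le\eta+2\nu\eta\le4\nu\eta$. Differentiating (7) gives $X'=f(X)/\kappa$, and $c\le f(X)\le1$. This proves (9).

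Expanding in powers of $X$ and using (6), we get $\frac1n\sum G_i^2\le Cf'(X)\le C$ and $\frac1n\sum G_i^3\le Cf''(X)$. By (11), $f''(X)\le2\kappa/\delta$. Since $G_i\le1/\delta$, (10) follows. □

**Lemma 3.** (Size of the main term.) *There is $s_0\ge2$ with $s_0\asymp s_*$ such that $f''(X(1-1/s_0))\ge\nu/8$, and $\pi_s\asymp(\nu s^3)^{-1/2}$ for $s\ge s_0$. For every $s\ge1$, with $\theta=s/s_*$,*

$$c\min\{1,\theta^{-3/2}\}\le n\pi_s\le C\max\{\theta^{-2},\theta^{-3/2}\}. \tag{12}$$

*Proof.* Put $\gamma=1-\hat\sigma$. For $1-\gamma\le x\le1$ we have $1-\sigma_ix\le2(1-\sigma_i)$, and hence $f''(x)\ge\nu/8$. By (9) and (11),

$$\eta\ge\nu\min\{\delta,\gamma\}^2/32 .$$

The largest weight alone gives $\nu\ge c/(n\gamma^3)$, that is, $\nu\gamma^2\ge c/s_*$. Choose $s_0=Cs_*$ with $C$ large. Then $\eta\le1/s_0$ forces $\delta<\gamma$ and $\delta\le C\sqrt{\eta/\nu}$. In particular the claim about $f''$ holds. Also $\delta\ge\eta/\kappa\ge\frac12\sqrt{\eta/\nu}$. Since $\delta=\sum_r\pi_r(1-y^r)$, we obtain

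$$S(u):=\sum_r\pi_r\min\{1,r/u\}\asymp(\nu u)^{-1/2}\qquad(u\ge s_0).$$

Let $s\ge s_0$. By monotonicity, $s\pi_s\le2S(s)$. For an integer $J\geq2$, splitting the sum at $s$ and $J^2s$ gives

$$S(Js)\le S(s)/J+J^2s\pi_s+S(J^2s).$$

If $J$ is a large constant, the first and last terms on the right add up to at most $S(Js)/2$. Thus $\pi_s\asymp(\nu s^3)^{-1/2}=\theta^{-3/2}/n$.

For $s<s_0$, monotonicity gives $n\pi_s\ge c$ and $s^2\pi_s\le2s_0S(s_0)\le Cs_*^2/n$. □

### 2.2. Combinatorial preliminaries

Let $q\in\{1,2\}$. Take $q$ directed polygons, each with consecutively numbered sides; polygons with one or two sides are allowed. Partition all the sides into blocks, and glue the sides of each block into one edge. Each edge is of one of three kinds.

- A *thin edge* consists of two sides, glued in the same or in opposite directions.
- A *thick link* consists of at least three sides, glued with any relative directions.
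- A *thick loop* consists of at least two sides, glued in the same direction, and its two ends are then identified.

Corners are identified only as forced by these gluings, and their classes are the vertices of a multigraph. We call the gluing a *diagram* if this multigraph is connected, every thick link has distinct ends, and no two thick edges have the same set of ends.

Let $b_e$ be the number of sides in the edge $e$, and $d_v$ the number of corners in the vertex $v$. With loops counted twice,

$$2d_v=\sum_{e\ni v}b_e. \tag{13}$$

If $d_v=1$, then $v$ is a leaf on a thin edge made of two consecutive sides. We can delete these two sides. The inverse operation inserts such a pair at a corner, and neither operation changes the other vertices. A *tree diagram* is one in which repeated deletion removes every edge. This requires $q=1$, since an edge that meets both polygons is never deleted. Tree diagrams correspond to rooted ordered trees. Every other diagram is obtained from a unique *core*, in which all $d_v\ge2$, by inserting a rooted ordered tree at each corner.

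By (13), a vertex with $d_v=2$ is of one of three kinds:

1. the only vertex of a diagram that consists of one loop with $b_e=2$;
2. a leaf on a thick link with $b_e=4$;
3. a vertex where two distinct thin edges meet.

In the third case each of the two corners lies between a side of one edge and a side of the other, since otherwise the corners would not be identified. We can then merge the two edges into one thin edge. The inverse operation is subdivision.

If the core is a cycle of thin edges, we call the diagram *cyclic*. For each cycle length $\ell\ge1$ there is one such core when $q=1$: a $2\ell$-gon that winds twice around the cycle. When $q=2$ there are $2\ell$ such cores, each consisting of two $\ell$-gons.

In any other core, we merge edges at all vertices of the third kind and call the result the *scheme*. A scheme with $m$ sides and $V$ vertices has *excess*

$$g=\frac m2-V=\frac12\sum_v(d_v-2).$$

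Each reduction removes two sides, so $g$ is an integer when the original diagram has an even number of sides.

**Lemma 4.** (Size of a scheme.) *A scheme of excess zero is a single thick loop with $b_e=2$ or a single thick link with $b_e=4$. A scheme of excess $g>0$ has at most $12g$ sides.*

*Proof.* The first claim follows from the list above. If $g>0$, the vertices with $d_v\ge3$ have at most $3\sum_v(d_v-2)=6g$ corners in total. Every other vertex is a leaf with two corners. Its neighbor $u$ has $d_u\ge3$, and its edge contributes $2$ to $d_u$ in (13). So the leaves also have at most $6g$ corners in total. □

**Lemma 5.** (Counting diagrams.) *The sum of $\prod_e\sqrt{b_e!}$ over all diagrams with $m$ sides and $V$ vertices is at most $C^mm^{m/2-V}$.*

*Proof.* Fix the number $E\le m/2$ of edges. Decorate a diagram by numbering its vertices, its edges, and the sides within each edge. There are $V!\,E!\prod_eb_e!$ decorations. Orient each edge along its first side, and let $h_v$ be the number of edge-ends at $v$. A decorated diagram is determined by the following data.

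1. The sequences $(b_e)$, $(d_v)$ and $(h_v)$, the kind of each edge, the direction of each side relative to its edge, and the first side of each polygon. There are at most $C^m$ choices.
2. The vertex at each edge-end. There are at most $(2E)!/\prod_vh_v!$ choices.
3. At each vertex, the bijection that sends an incoming side to the next side of its polygon. There are at most $\prod_vd_v!$ choices.

The sum with $E$ fixed is therefore at most

$$\frac{C^m(2E)!}{V!\,E!}\max\frac{\prod_v(d_v!/h_v!)}{\prod_e\sqrt{b_e!}}, \tag{14}$$

where the maximum is over the diagrams in question. By (13), $d_v-h_v=\frac12\sum_{e\ni v}(b_e-2)$. Hence the square of the ratio being maximized is at most

$$\prod_{e=\{u,v\}}\frac{(d_ud_v)^{b_e-2}}{(b_e-2)!}\le\frac{1}{(m-2E)!}\Big(\sum_{e=\{u,v\}\text{ thick}}d_ud_v\Big)^{m-2E}\le\frac{m^{2(m-2E)}}{(m-2E)!}.$$

The first inequality is the multinomial theorem. The second holds because distinct thick edges have distinct sets of ends and $\sum_vd_v=m$.

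Now use $(2E)!\le m^{2E}$, and $1/j!\le e^mm^{-j}$ for $j=V$, $E$ and $m-2E$. Then (14) is at most $C^mm^{2E-V-E+(m-2E)/2}=C^mm^{m/2-V}$. Summing over $E$ finishes the proof. □

### 2.3. The trace method

For $i,j\in[n]$, put $v_{ij}=\sigma_i\sigma_j(1+1_{\{i=j\}})$ and define the Hermite moments

$$\beta_b(i,j)=\mathbb E\big(\mathbf a_{ij}+\sqrt{-v_{ij}}\,\mathbf z\big)^b,$$

where $\mathbf z$ is an independent standard normal variable. Then $\beta_0=1$, $\beta_1=0$, and $\beta_2(i,j)=0$ for $i\ne j$. Assumption 2 gives $|\beta_b|\le C_0^b\sqrt{b!}$ for a constant $C_0$.

A *labeling* of a diagram is any map from its vertices to $[n]$. The *weight* of a diagram $D$ with $m$ sides is

$$W(D)=n^{-m/2}\sum_{\text{labelings}}\ \prod_{e\text{ thin}}\sigma_i\sigma_j\prod_{e\text{ thick}}C_0^{b_e}\sqrt{b_e!},$$

where $i,j$ are the labels of the ends of $e$.

**Lemma 6.** (Expansion of the trace.) *We have $n\bar m_k=\sum_D\omega(D)$, summed over the diagrams on one $k$-gon, where $|\omega(D)|\le W(D)$. The number $\omega(D)$ depends only on the moments of the entries up to order $\max_eb_e$. The tree diagrams contribute exactly $nm_k$. Moreover, $n^2\operatorname{Var}\mathbf m_k\le2\sum_DW(D)$, summed over the diagrams on two $k$-gons.*

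*Proof.* Let $\mathbf z'$ be another independent standard normal variable. All moments of $\mathbf z'+\sqrt{-1}\,\mathbf z$ of positive order vanish, so

$$\mathbb E\,\mathbf a_{ij}^N=\sum_b\binom Nb\beta_b(i,j)\,\mathbb E(\sqrt{v_{ij}}\,\mathbf z')^{N-b}.$$

Expand the trace as a sum over assignments of indices to the corners of a $k$-gon. Each side then carries an ordered pair of indices. By independence and Wick's formula, the expected product of the entries is a sum over subsets $T$ of the sides and over pairings of the remaining sides. The $b$ sides of $T$ that carry the unordered pair $\{i,j\}$ contribute $\beta_b(i,j)$. Two paired sides that carry $(i,j)$ and $(i',j')$ contribute

$$\sigma_i\sigma_j\big(1_{\{(i,j)=(j',i')\}}+1_{\{(i,j)=(i',j')\}}\big).$$

Multiply out these sums. Each pair becomes a thin edge. The sides of $T$ that carry $\{i,j\}$ become a thick link if $i\ne j$, and a thick loop if $i=j$. We discard the terms that contain $\beta_1$, or $\beta_2(i,j)$ with $i\ne j$, since they vanish. The remaining terms correspond bijectively to labeled diagrams in which the ends of each thick link have distinct labels and distinct thick edges have distinct sets of labels. Let $\omega(D)$ be the sum over these labelings, including the factor $n^{-k/2}$. Dropping the restrictions gives $|\omega(D)|\le W(D)$. Tree diagrams are subject to no restriction, so they contribute $nm_k$ by Lemma 1.

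For the variance, expand both $\mathbb E(\operatorname{trace}\mathbf A_n^k)^2$ and $(\mathbb E\operatorname{trace}\mathbf A_n^k)^2$ in this way on two polygons. In the second expansion no thin edge meets both polygons, and a thick edge with $b'$ and $b''$ sides on the two polygons contributes $\beta_{b'}\beta_{b''}$. This product satisfies the bound and the vanishing conditions used above for $\beta_{b'+b''}$. The terms in which no edge meets both polygons are the same in the two expansions and cancel. All other terms belong to connected gluings. □

We now sum the weights of the diagrams with a given scheme. Introduce a variable $t_j$ for the $j$-th polygon, write $y_j=t_j^2$, and put

$$P(t_1,t_2)=\frac{t_1t_2}{n\rho^2}\sum_i\sigma_i^2G_i(y_1)G_i(y_2),\qquad L=-\log(1-P).$$

For a scheme $S$ with $m_j$ sides on the $j$-th polygon and $m$ sides in all, define

$$\Xi_S=n^{-m/2}\sum_{\text{labelings}}\ \prod_{\text{corners}}\frac{t_jG_i(y_j)}{\rho}\prod_{e\text{ thin}}\frac{\sigma_i\sigma_{i'}}{1-P(t_j,t_{j'})}\prod_{e\text{ thick}}C_0^{b_e}\sqrt{b_e!}. \tag{15}$$

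Here a corner has label $i$ and lies on polygon $j$. A thin edge has end labels $i,i'$, and its sides lie on polygons $j,j'$.

**Lemma 7.** (Summation over trees and paths.) *Let $\mathcal S$ be a set of schemes that is invariant under rotating the numbering of each polygon. The diagrams on $q$ $k$-gons whose scheme is in $\mathcal S$ have total weight*

$$k^q\rho^{qk}\,[t_1^k\cdots t_q^k]\sum_{S\in\mathcal S}\frac{\Xi_S}{m_1\cdots m_q}. \tag{16}$$

*For the cyclic diagrams, the sum in (16) is replaced by $\frac12L(t_1,t_1)$ if $q=1$, and by $2L(t_1,t_2)$ if $q=2$.*

*Proof.* Each side of the scheme is a concatenation of sides of the core; mark the first of these. Rotations preserve weights. Hence summing $W(D)/k^q$ over all the diagrams is the same as summing $W(D)/(m_1\cdots m_q)$ over those in which the first side of every polygon is marked.

Each of the latter diagrams arises exactly once from a scheme, by subdividing thin edges and then inserting trees. Give each side on polygon $j$ the factor $t_j/\rho$. A side of the core and the tree at the following corner contribute $t_jG_i(y_j)/\rho$. Each subdivision vertex contributes $P(t_j,t_{j'})$ after summation over its label. This gives (15) and (16).

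For cyclic diagrams, mark all sides of the core. A cycle of length $\ell$ then contributes $P^\ell/(2\ell)$ if $q=1$, and $2\ell P^\ell/\ell^2$ if $q=2$. □

### 2.4. Bounding the subdominant diagrams

Bounding a coefficient in (16) by a value of the series would lose a factor $k^q$. We recover this factor from the monotonicity in Lemma 1.

For $p\ge1$, let $\mathcal M_p$ be the class of series $F$ in $y_1,\dots,y_q$ with nonnegative coefficients such that $(1-y_j)\,\partial F/\partial y_j\preceq pF$ for each $j$. In one variable this says that $(r+1)F_{r+1}\le(r+p)F_r$, which implies

$$F_r\le(r/l)^pF_l\qquad(1\le l\le r). \tag{17}$$

In two variables the same holds in each index. A series with nonnegative nonincreasing coefficients is in $\mathcal M_1$. Each class is closed under nonnegative linear combinations, and the product rule gives $\mathcal M_p\mathcal M_{p'}\subset\mathcal M_{p+p'}$. Differentiation maps $\mathcal M_p$ into $\mathcal M_{p+1}$, and setting $y_1=y_2$ maps it into $\mathcal M_{2p}$. In particular, by Lemma 1 and (6),

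$$G_i\in\mathcal M_1,\qquad f^{(d)}(X)\in\mathcal M_{d+1},\qquad X'\in\mathcal M_2 .$$

Call a series in $t_1,\dots,t_q$ *tame of order $p$* if it is a finite sum of terms $t_1^{a_1}\cdots t_q^{a_q}F(t_1^2,\dots,t_q^2)$ with $0\le a_j\le p$ and $F\in\mathcal M_p$. Orders add under multiplication. The operator $D_j=t_j\,\partial/\partial t_j$ raises the order by at most $2$.

**Lemma 8.** (Extracting a coefficient.) *Let $H$ be tame of order $p$. If $k\ge16p$, $k/8\le l_j\le k$ and $l_j\equiv k\pmod 2$, then*

$$[t_1^k\cdots t_q^k]H\le C^p\,[t_1^{l_1}\cdots t_q^{l_q}]H. \tag{18}$$

*For all $k\ge1$ and $0<t<1$,*

$$k^q\,[t_1^k\cdots t_q^k]H\le C^p\,t^{-qk}H(t,\dots,t). \tag{19}$$

*Proof.* For (18), apply (17) to each term, noting that $(k-a_j)/(l_j-a_j)\le16$. If $k\ge16p$, summing (18) over the at least $ck^q$ allowed indices gives (19). If $k<16p$, then $k^q\le C^p$, and (19) is immediate. □

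**Lemma 9.** (A tame bound for paths.) *We have $1/(1-P)\preceq CR$, where*

$$R(t_1,t_2)=(1+t_1t_2)\frac{X(y_1)-X(y_2)}{y_1-y_2}=(1+t_1t_2)\sum_{a,b\ge0}\pi_{a+b+1}y_1^ay_2^b$$

*is tame of order $1$.*

*Proof.* Write $X_j=X(y_j)$ and $u_j=t_jf(X_j)$, so that $X_j=t_ju_j$. Then

$$P=t_1t_2\frac{f(X_1)-f(X_2)}{X_1-X_2}=\frac{t_2u_1-t_1u_2}{t_1u_1-t_2u_2},\qquad\text{whence}\qquad \frac{u_1+u_2}{1-P}=(t_1+t_2)\frac{X_1-X_2}{y_1-y_2}.$$

Since $u_1+u_2\succeq ct_1$, the coefficients of $t_1^{2a}t_2^{2b}$ and $t_1^{2a+1}t_2^{2b+1}$ in $1/(1-P)$ are at most $C\pi_{a+b+1}$ and $C\pi_{a+b+2}$, respectively. The other coefficients vanish. Both claims now follow because $(\pi_r)$ is nonincreasing. □

**Theorem 2.** (Diagrams of positive excess.) *Let $s\ge1$, $k\in\{2s,2s+1\}$ and $g>0$. The diagrams on $q$ $k$-gons whose scheme has excess $g$ have total weight at most $\rho^{qk}(C\varepsilon_s/\sqrt g)^g$.*

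*Proof.* We may assume $1/2\le g\le k$, since otherwise there are no such diagrams. Fix a scheme $S$ with $m$ sides and $V$ vertices. Replacing each factor $1/(1-P)$ in (15) by $CR$ gives a series $H\succeq\Xi_S$ that is tame of order $Cm$.

Evaluate $H$ at $t_j=t$, where $t^2=y=1-\eta$ and $\eta=g/(2k)\le1/2$. We use Lemma 2. Each thin edge contributes at most $C/\kappa$. The sum over the label of a vertex $v$ contributes at most $Cn\kappa\delta^{2-d_v}$, with an extra factor $1/\kappa$ if $d_v=2$. A vertex with $d_v=2$ is an end of an edge with four sides. So the thin edges and the vertices with $d_v=2$ together number at most $m/2$. Since $\kappa\le1$,

$$H(t,\dots,t)\le C^m(n\kappa)^{V-m/2}\delta^{2V-m}\prod_e\sqrt{b_e!}=C^m(n\kappa\delta^2)^{-g}\prod_e\sqrt{b_e!}.$$

By (9), and since $\varepsilon_s=(s^2/n)\min\{1,\sqrt{\nu/s}\}$,

$$n\kappa\delta^2\ge\frac{n\eta^2}{\min\{1,2\sqrt{\nu\eta}\}}\ge\frac{c\,g^{3/2}}{\varepsilon_s}.$$

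Also $t^{-qk}\le(1-\eta)^{-k}\le e^g$. By (19), the contribution of $S$ to (16) is therefore at most

$$\rho^{qk}C^m\big(\varepsilon_s/g^{3/2}\big)^g\prod_e\sqrt{b_e!}.$$

Lemma 4 gives $m\le12g$. Lemma 5 then bounds the sum of $\prod_e\sqrt{b_e!}$ over all schemes of excess $g$ by $(Cg)^g$. □

The cyclic diagrams need a different argument. The main term $nm_{2s}$ can be as small as a constant times $\rho^{2s}$, so a bound of order $\rho^{2s}$ would not suffice. We compare these diagrams with the main term directly.

**Theorem 3.** (Cyclic diagrams and excess zero.) *Let $s\ge1$ and $k\in\{2s,2s+1\}$. The diagrams on $q$ $k$-gons that are cyclic or have a scheme of excess zero have total weight at most $C\rho^{qk}n\varepsilon_s\pi_s$.*

*Proof.* By (6),

$$\frac{t_1t_2}n\sum_iG_i(y_1)G_i(y_2)=t_1t_2\sum_{a,b\ge0}\Lambda_{a+b}X(y_1)^aX(y_2)^b\preceq CP .$$

So the finitely many schemes of excess zero, described in Lemma 4, satisfy $\Xi_S\preceq C(P+P^2)\preceq CL$, with $t_2=t_1$ if $q=1$. By Lemma 7, it suffices to prove

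$$k\,[t^k]L(t,t)\le Cn\varepsilon_s\pi_s,\qquad k^2\,[t_1^kt_2^k]L\le Cn\varepsilon_s\pi_s. \tag{20}$$

For bounded $s$ the left sides are bounded, while $n\varepsilon_s\ge1$ and $\pi_s\ge f_{s-1}f_0^{s-1}\ge c$. We may thus assume that $s$ exceeds a large constant.

On the diagonal $t_1=t_2=\sqrt y$, the series $P$ and $L$ become $P_0(y)=yf'(X)$ and $L_0=-\log(1-P_0)$. Recall that $X'=f(X)/(1-P_0)$, and put

$$B=f(X)^2L_0'=f(X)\,X'P_0'.$$

The coefficients of $P_0'$ are $(r+1)[y^r]f'(X)$, so $P_0'\in\mathcal M_4$ and $B\in\mathcal M_7$. We estimate $[y^r](BX')$ from both sides for $r\ge2$.

Differentiating the formula for $X'$ gives $X''\succeq f(X)P_0'/(1-P_0)^2$. Therefore $y^2BX'\preceq X^2X''\preceq(X^3)''$, and (8) yields

$$[y^r](BX')\le Cr^2\pi_{r+5}.$$

In the other direction, (17) and (9) give

$$[y^r](BX')\ge cB_r\sum_{j\le r/2}(j+1)\pi_{j+1}\ge cB_r\,X'(1-1/r)\ge cB_r\frac{r^2}{n\varepsilon_r}.$$

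For the middle inequality, note that the terms of $X'(1-1/r)$ with $j>r/2$ add up to at most $r^2\pi_{\lfloor r/2\rfloor+1}$. By monotonicity this is at most a constant times the displayed sum. We conclude that

$$B_r\le Cn\varepsilon_r\pi_{r+5}. \tag{21}$$

The first expression in (20) vanishes for odd $k$. For $k=2s$ it equals $2[y^{s-1}]L_0'\le CB_{s-1}$, so the first bound follows from (21).

For the second bound, Lemma 9 gives

$$D_1D_2L=\frac{D_1D_2P}{1-P}+\frac{D_1P\,D_2P}{(1-P)^2}\preceq CQ,\qquad Q:=R\,D_1D_2P+R^2D_1P\,D_2P .$$

The series $Q$ is tame of bounded order. Summing (18) over the at least $ck$ allowed pairs with $l_1+l_2=2s$, we get

$$k^2[t_1^kt_2^k]L\le\frac Ck\,[t^{2s}]Q(t,t).$$

On the diagonal, $R=(1+y)f(X)/(1-P_0)$ and $D_1D_2L\preceq(2y\,d/dy)^2L_0$. Since $f(X)\succeq c$, it follows that

$$Q(t,t)\preceq C(1+y)^2f(X)^2(y\,d/dy)^2L_0 .$$

The coefficient of $y^s$ on the right is at most $Cs(B_{s-1}+B_{s-2}+B_{s-3})$. Now (21) proves the second bound in (20). □

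*Proof of Theorem 1(a).* Let $k\in\{2s,2s+1\}$. Lemma 6 and Theorems 2 and 3 give, for every $s\ge1$,

$$\frac{n|\bar m_{2s}-m_{2s}|}{\rho^{2s}}+\frac{n^2\operatorname{Var}\mathbf m_k}{\rho^{2k}}\le Cn\varepsilon_s\pi_s+\sum_{g=1}^\infty\Big(\frac{C\varepsilon_s}{\sqrt g}\Big)^g. \tag{22}$$

The same bound holds for $n|\bar m_{2s+1}|/\rho^{2s+1}$, with $g$ running over $1/2,3/2,\dots$.

If $s\le s_*$, then $\varepsilon_s\le1$. The sum over integers is then at most $C\varepsilon_s$, and the sum over half-integers is at most $C\sqrt{\varepsilon_s}$. By (12), $n\pi_s\ge c$. Since $m_{2s}\asymp\rho^{2s}\pi_s$ and $\rho\asymp1$, both inequalities in (4) follow. □

### 2.5. Failure of the formula at the critical order

*Proof of Theorem 1(b).* Suppose first that the entries are Gaussian. Their covariances satisfy $\mathbb E\,\mathbf a_{ij}\mathbf a_{i'j'}\ge\sigma_i\sigma_j1_{\{(i,j)=(j',i')\}}$. By Wick's formula, $n\bar m_{2s}$ is at least the total weight of the diagrams whose edges are all thin and glued in opposite directions.

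We keep only the tree diagrams and the diagrams whose scheme is the hexagon with opposite sides glued in opposite directions. This scheme has two vertices joined by three edges. By (6) and Lemma 7,

$$n(\bar m_{2s}-m_{2s})\ge2s\rho^{2s}\,[y^s]\frac{y^3f''(X)^2}{24\,n\rho^2(1-P_0)^3}.$$

The inequality in (6) gives $X^3f''(X)\preceq Cf''(X)$, and $X/(1-P_0)=yX'$. Hence

$$\bar m_{2s}-m_{2s}\ge\frac{cs\rho^{2s}}{n^2}F_{s-6},\qquad F:=f''(X)^2(X')^3\in\mathcal M_{12}. \tag{23}$$

Let $r\ge r_0:=\lceil40s_0\rceil$. The series $f''(X)^2$ equals $\nu^2$ at $y=1$, and by Lemma 3 it is at least $\nu^2/64$ at $y=1-1/s_0$. Its coefficients of index at most $r/4$ therefore add up to at least $\nu^2(1/64-e^{-10})$.

For $3r/4\le j\le r$, there are at least $cj^2$ ways to write $j$ as an ordered sum of three integers that are each at least $j/4$. Lemma 3 thus gives $[y^j](X')^3\ge cj^2(\nu j)^{-3/2}$. It follows that $F_r\ge c\sqrt{\nu r}$ for $r\ge r_0$. For $1\le r<r_0$, (17) gives $F_r\ge(r/r_0)^{12}F_{r_0}$.

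Put $\theta=s/s_*$, and note that $\sqrt{\nu s_*}=n/s_*$. For $s\ge12$, (23) now yields

$$\bar m_{2s}-m_{2s}\ge\frac{c\rho^{2s}}n\min\{\theta^{3/2},\theta^{13}\}.$$

By (8) and (12), $m_{2s}\le(C\rho^{2s}/n)\max\{\theta^{-3/2},\theta^{-2}\}$. This proves (5).

For the last claim, take a finitely supported law whose first $132$ moments are those of the standard normal law. Gauss–Hermite quadrature provides one. Compare the resulting ensemble with the Gaussian ensemble that has the same weights; both satisfy Assumption 2 with a constant multiple of $K$. By Lemma 6, their values of $\omega(D)$ agree unless some edge has more than $132$ sides. In that case the scheme has excess $g>11$, by Lemma 4. For $\theta\le1$, Theorem 2 and (12) show that the two expected moments differ by at most

$$C\varepsilon_s^{11}\rho^{2s}/n\le C\theta^{16}m_{2s}.$$

When $\theta$ is below a small constant, this is at most half of the term $c\theta^{15}m_{2s}$ in (5). □

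## 3. Bounds on the spectral radius from moments of growing order

By Lemmas 1 and 3, $\rho=\lim_{s\to\infty}m_{2s}^{1/2s}$ for each fixed $n$. By (3), this number is found by minimizing a convex function of one variable. We now show that it approximates the spectral radius $\|\mathbf A_n\|$ to within order $1/s_*=\nu^{1/3}n^{-2/3}$.

**Corollary 1.** (Location of the spectral radius.) *Under Assumptions 1–4, $\mathbb E\|\mathbf A_n\|\le\rho(1+C/s_*)$. Moreover, for $0<x\le s_*$,*

$$\mathbb P\{\|\mathbf A_n\|\ge\rho(1+x/s_*)\}\le Ce^{-cx^{3/2}},\qquad \mathbb P\{\|\mathbf A_n\|\le\rho(1-x/s_*)\}\le C/x .$$

*Proof.* Let $\theta=s/s_*\ge1$. Then $n\pi_s\le C$ and $\varepsilon_s\le\theta^{3/2}$. The sum in (22) is at most $\sup_{g\geq1}(2C\varepsilon_s/\sqrt g)^g$, which is at most $\exp(C\varepsilon_s^2)$ after enlarging $C$. Therefore

$$\mathbb E\|\mathbf A_n\|^{2s}\le n\bar m_{2s}\le\rho^{2s}e^{C\theta^3}.$$

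Taking $s=\lceil s_*\rceil$ gives the bound on the expectation.

For the tails we may assume that $x$ exceeds a large constant. Markov's inequality bounds the upper tail by $\exp(C\theta^3-x\theta)$. The choice $s=\lceil c_1\sqrt x\,s_*\rceil$, with a small constant $c_1$, gives the first estimate.

For the lower tail take $s=\lfloor s_*x^{-2/3}\rfloor$. Then $1\le s\le s_*/2$ and $\varepsilon_{2s}\le C/x$. By (4) and Chebyshev's inequality, with probability at least $1-C/x$ we have both $\mathbf m_{2s}\le2m_{2s}$ and $\mathbf m_{4s}\ge m_{4s}/2$. On this event, (8) and (12) give

$$\|\mathbf A_n\|^{2s}\ge\mathbf m_{4s}/\mathbf m_{2s}\ge c\,x^{-4/3}\rho^{2s}.$$

Hence $\|\mathbf A_n\|/\rho\ge1-Cx^{2/3}(\log x)/s_*>1-x/s_*$. □

## 4. Conclusions

Under Assumptions 1–4, the closed-form moment formula of [14], evaluated at the power means of the $n$ weights, is asymptotically exact for all orders $2s$ with $s=o(s_*)$. The critical order $s_*=(n^2/\nu)^{1/3}$ depends on the weights only through the offspring variance $\nu$ of an associated critical branching process. For every admissible choice of weights, Gaussian entries show that this range cannot be enlarged, and so do suitable bounded entries. We do not claim that the formula fails at the critical order for every entry law, and we have not computed the limit of $\bar m_{2s}/m_{2s}$ there.

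## Appendix A. Almost sure weak convergence of the spectral distribution

**Corollary 2.** (Moments of fixed order.) *Suppose that Assumptions 1–3 hold with $K$ independent of $n$, and that each $\Lambda_j$ converges as $n\to\infty$. Then, almost surely, the empirical spectral distribution of $\mathbf A_n$ converges weakly to the unique law whose moments are the limits of (2).*

*Proof.* Suppose that $\lim\Lambda_1>0$, so that Assumption 4 holds for large $n$. Fix $k\ge2$. By (4) and (22), $\bar m_k-m_k\to0$ and $\operatorname{Var}\mathbf m_k=O(n^{-2})$. For $k=1$ both facts are immediate. Chebyshev's inequality and the Borel–Cantelli lemma show that, almost surely, $\mathbf m_k\to\lim m_k$ for all $k$. Since $m_{2s}\le(2K)^{2s}$, the limiting moments determine a unique law, and the method of moments applies.

If $\Lambda_1\to0$, then $\mathbf m_2=n^{-2}\sum_{i,j}\mathbf a_{ij}^2$ has mean $\Lambda_1^2\to0$ and variance $O(n^{-2})$. So $\mathbf m_2\to0$ almost surely, and the limit is the point mass at zero. This agrees with (2), because $\Lambda_j\le K^{j-1}\Lambda_1$. □
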